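# Fairness without Causal Sufficiency: An Exact Criterion for Interventional Fairness from a Few DAGs of a Cluster CPDAG

Claude

*Autonomous unpublished manuscript*

## Abstract

Methods that enforce interventional fairness from a CPDAG assume that there are no hidden confounders, and they may need exponentially many adjustment sets. We show that dropping the assumption also removes the enumeration. Suppose that the features have a positive density, that the mechanisms have densities, and that the causal graph over clusters is acyclic, possibly confounded, and Markov equivalent to a given CPDAG. We determine exactly which interventional distributions are then possible. With $r$ finite-valued sensitive and admissible clusters in total, we prove that a predictor is fair in all these models if and only if it satisfies explicit moment conditions in at most $r!$ DAGs. This number is optimal and does not depend on the size of the graph. For $r=1$, the conditions are one adjustment formula and at most one conditional independence per neighbor of the sensitive cluster. Finally, for one sensitive variable and no admissible features, we allow cycles between clusters and give the worst-case unfairness in closed form when the structural knowledge is a chordal conditional independence graph.

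## 1 Introduction

A predictor used in hiring or lending is *interventionally fair* if the distribution of its output does not respond to interventions on the sensitive features while the admissible features are held fixed (Salimi et al., 2019). Checking this requires causal knowledge, and observational data usually reveal only an equivalence class of causal graphs.

Recent methods therefore start from a completed partially directed acyclic graph (CPDAG) (Zuo et al., 2024; H. Li et al., 2024). Chikahara (2026) uses a CPDAG over clusters of variables, enumerates candidate adjustment sets, and penalizes the largest unfairness among them. All three methods assume *causal sufficiency*, the absence of hidden confounders.

A well-fitting CPDAG does not justify that assumption, because confounded graphs can have exactly the same independences. In Section 4, a binary predictor satisfies every candidate adjustment constraint, yet its acceptance rates differ by $1/2$ in a confounded model with the same data. This leads to our question: *Which predictors are fair in every causal model that is consistent with the data and the cluster CPDAG, including the confounded ones?*

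For positive densities and finite-valued sensitive and admissible clusters, our **contributions** are as follows.

- We describe the exact set of interventional distributions over all acyclic, possibly confounded cluster graphs that are Markov equivalent to a CPDAG (Theorem 3.3).
- We prove that fairness over this class is decided by moment conditions in at most $r!$ DAGs, where $r$ counts the sensitive and admissible clusters (Theorem 3.5). Each DAG is found in polynomial time, and $r!$ cannot be lowered. One sensitive and one admissible cluster thus need **two DAGs**, however large the graph is.
- For one sensitive variable and no admissible features, we bound the worst-case unfairness without assuming that the cluster graph is acyclic or that its independences are those of a DAG (Theorem 3.8). The bound is exact for chordal independence graphs.

The first two results concern ordinary CPDAGs whose nodes are clusters. They do not cover the additional independences that Anand et al. (2025) encode by arcs and marks. The third result permits these. All results are at the population level.

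## 2 Preliminaries

### 2.1 Problem Setup

The features $X=(X_v)_{v\in V}$ are divided into $d$ clusters, which may be single variables. Their distribution is $P$, and $\mathbb E$ denotes expectation under $P$. The set $I\subseteq V$ of *intervened* clusters consists of at least one sensitive cluster and any number of admissible clusters. Put $r=|I|$. For two values $i,i'$ of $X_I$, write $i\sim i'$ if they agree on the admissible clusters.

The prediction $\hat Y$ is computed from $X$ and independent noise, and it may be vector-valued. For a measurable set $B$ of outputs, let $h_B(x)=\Pr(\hat Y\in B\mid X=x)$.

### 2.2 Fairness under Hidden Confounding

An acyclic directed mixed graph (ADMG) $G$ has directed edges that form no cycle, and bidirected edges that represent confounding. A pair of nodes may carry both kinds.

A *model with graph $G$* has finitely many independent latent variables, each attached to a set of nodes that are pairwise joined by bidirected edges. Node $v$ is drawn from a conditional density $k_v(x_v\mid x_{\mathrm{pa}_G(v)},U_v)$, where $U_v$ lists the latent variables attached to $v$. Requiring densities is no restriction for discrete features. Following Tian and Pearl (2002), define

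$$Q[S](x)=\mathbb E_U\prod_{v\in S}k_v(x_v\mid x_{\mathrm{pa}_G(v)},U_v).$$

The model *reproduces* $P$ if $Q[V]$ is the density of $P$. The density of $X_{V\setminus I}$ under $do(X_I=x_I)$ is $Q[V\setminus I](x)$.

**Definition 2.1.** A predictor is *interventionally fair* in a model if $\Pr(\hat Y\in B\mid do(i))=\Pr(\hat Y\in B\mid do(i'))$ for all $B$ and all $i\sim i'$ (Salimi et al., 2019). It is *certifiably fair* for a class of models if it is fair in each of them.

### 2.3 Cluster Causal Graphs

A variable-level ADMG induces a graph over clusters (Anand et al., 2023). The partition is *admissible* if this graph has no directed cycle. Multiplying the densities inside each cluster then gives a cluster-level model, so the structure inside clusters can be left unspecified.

Two ADMGs are *Markov equivalent* if they have the same m-separations. For a CPDAG $\mathcal G$, let $[\mathcal G]$ be the set of DAGs it represents. For $D\in[\mathcal G]$, put $\mathrm{fa}_D(v)=\mathrm{pa}_D(v)\cup\{v\}$ and define

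$$u\prec_D v\quad\Longleftrightarrow\quad \mathrm{fa}_D(u)\subseteq\mathrm{pa}_D(v).$$

This is a strict partial order. It holds exactly when $u\to v$ is an *invisible* edge in the sense of Zhang (2008).

## 3 Proposed Criterion

### 3.1 Challenges in Enumerating Adjustment Sets

Under causal sufficiency, every candidate adjustment set can be indispensable. Take the complete CPDAG over a binary sensitive variable $A$ and binary $Z_1,\dots,Z_k$. Adjusting for $Z_S$ gives the law $m_S(z)=p(z_S)\,p(z_{S^c}\mid z_S,A=1)$ under $do(A=1)$.

Suppose that each $Z_j$ depends on $A$ and that they are independent given $A$. Then $m_S=P(A=1)b_\emptyset+P(A=0)b_S$, where the products $b_S=\prod_{j\in S}p(z_j\mid A=0)\prod_{j\notin S}p(z_j\mid A=1)$ form a basis. So the $2^k$ vectors $m_S$ are linearly independent, and they remain so after a small perturbation that makes $P$ faithful. A predictor with acceptance probability $\frac12+Ag(Z)$ can therefore violate any chosen adjustment constraint while satisfying all the others.

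Hidden confounders add infinitely many candidate distributions, most of which are not given by adjustment. We first describe these distributions and then show that their linear span has a short description.

### 3.2 Possible Interventional Distributions

**Assumption 3.1.** $P$ has a strictly positive density $p$ with respect to a product of $\sigma$-finite measures on standard Borel spaces. Each intervened cluster takes finitely many values, at least two, and carries counting measure.

**Assumption 3.2.** The true model lies in $\mathfrak M(\mathcal G)$, the class of models that reproduce $P$ and whose cluster-level ADMG is Markov equivalent to the DAGs in $[\mathcal G]$.

Assumption 3.2 holds if the partition is admissible, $P$ is faithful to the cluster ADMG, and the cluster-level independences of $P$ are those of $\mathcal G$. It places no separate limit on the number or strength of confounders. It implies $p=\prod_v p_v^D$ for each $D\in[\mathcal G]$, where $p^D_v=p(x_v\mid x_{\mathrm{pa}_D(v)})$.

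A *nesting* of $D$ is a strict partial order $\sqsubset$ on $V$ such that $u\sqsubset v$ implies $u\prec_D v$, and $\{v:u\sqsubset v\}$ is totally ordered for every $u$. Put $I(v)=\{u\in I:u\sqsubset v\}$, a subset of $\mathrm{pa}_D(v)$. *Deviation kernels* are conditional densities $q_v(\cdot\mid x_{\mathrm{pa}_D(v)},z_{I(v)})$, one for each $v\in V$, that equal $p(\cdot\mid x_{\mathrm{pa}_D(v)})$ whenever $z_{I(v)}=x_{I(v)}$.

**Theorem 3.3.** *Under Assumptions 3.1 and 3.2, a function $Q$ is the interventional density $Q[V\setminus I]$ of a model in $\mathfrak M(\mathcal G)$ if and only if, almost everywhere,*

$$Q(x)=\sum_{z_I}\ \prod_{u\in I}q_u(z_u\mid x_{\mathrm{pa}_D(u)},z_{I(u)})\prod_{v\notin I}q_v(x_v\mid x_{\mathrm{pa}_D(v)},z_{I(v)})\tag{1}$$

*for some $D\in[\mathcal G]$, some nesting of $D$, and some deviation kernels.*

Appendix B contains the proofs. In (1), $z_u$ is the value that $u$ would have taken had it not been overwritten by $x_u$. A cluster follows its observational conditional law unless the intervention changed the value of a cluster nested below it. In that case its law is unrestricted.

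### 3.3 Certifying Fairness from a Few DAGs

#### 3.3.1 The Test of One DAG

Call $F\subseteq V\setminus I$ *matchable* in $D$ if there is an injection $m:F\to I$ with $m(c)\prec_D c$ for all $c\in F$. There are at most $d^r$ such sets, including the empty set. A *residual at $c$* is a bounded function $\xi_c$ of $x_{\mathrm{fa}_D(c)}$ with $\mathbb E[\xi_c\mid X_{\mathrm{pa}_D(c)}]=0$. Let $\pi_D=\prod_{u\in I}p^D_u$.

**Definition 3.4.** A predictor *passes the test of $D$* if

$$\mathbb E\left[h_B(X)\,\frac{\mathbf 1\{X_I=i\}-\mathbf 1\{X_I=i'\}}{\pi_D(X)}\prod_{c\in F}\xi_c(X)\right]=0\tag{2}$$

for all $B$, all $i\sim i'$, all matchable $F$, and all residuals $\xi_c$.

For $F=\emptyset$, this is the inverse-probability-weighted form of fairness in $D$. The other sets account for confounding.

#### 3.3.2 DAG Selection

Call $z\in T$ *removable from $T\subseteq V$* if both of the following hold:

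- $\mathcal G$ has no v-structure $z\to c\leftarrow z'$ with $c\in T$.
- $z$ is not the middle of an unshielded non-collider with both ends in $T$.

The next procedure is the sink elimination of Dor and Tarsi (1992), with intervened clusters removed as late as possible.

**Algorithm 1.** The input is $\mathcal G$ and an ordering $\sigma=(u_1,\dots,u_r)$ of $I$.

1. Set $T=V$.
2. For $j=r,\dots,1$: delete removable nodes of $T\setminus I$ one at a time until none is left. Then delete $u_j$ if it is removable, and otherwise stop without output.
3. Delete the remaining nodes, choosing a removable one each time.
4. Orient the skeleton by the reverse order of deletion, and return this DAG $D_\sigma$.

**Theorem 3.5.** *Under Assumptions 3.1 and 3.2, the following are equivalent.*

1. *The predictor is certifiably fair for $\mathfrak M(\mathcal G)$.*
2. *It passes the test of every $D\in[\mathcal G]$.*
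3. *It passes the tests of the at most $r!$ DAGs $D_\sigma$ returned by Algorithm 1.*

*For every $r$, there are $\mathcal G$ and $P$ for which the tests of fewer than $r!$ DAGs in $[\mathcal G]$ never imply certifiable fairness.*

The reason for the reduction can be seen on one edge. A reversible edge $Z\to A$ has the same effect on $do(A)$ as a confounded edge $A\to Z$ whose association is entirely due to the confounder. Once confounding is allowed, only DAGs that give the intervened clusters as few parents as possible need to be checked.

#### 3.3.3 One Sensitive Cluster

Let $I=\{A\}$. Take any $D\in[\mathcal G]$ in which all undirected edges of $\mathcal G$ at $A$ point away from $A$. Algorithm 1 returns such a DAG. Let $\mathcal C$ be the set of children $c$ of $A$ with $\mathrm{pa}_D(A)\subseteq\mathrm{pa}_D(c)$.

**Corollary 3.6.** *Under Assumptions 3.1 and 3.2 with $I=\{A\}$, a predictor is certifiably fair for $\mathfrak M(\mathcal G)$ if and only if*

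1. *the law of $\hat Y$ given $A=a$, adjusted for $\mathrm{pa}_D(A)$, does not depend on $a$, and*
2. *$\hat Y\perp\!\!\!\perp X_c\mid X_{\mathrm{pa}_D(c)}$ for every $c\in\mathcal C$.*

These conditions imply fairness for every possible parent set of $A$. They are also mutually orthogonal, which gives an exact price for equalizing interventional means.

**Corollary 3.7.** *Suppose in addition that all clusters are finite-valued and $A\in\{0,1\}$. For a square-integrable outcome $Y$, put*

$$f=\mathbb E[Y\mid X],\qquad \varphi=\frac{2A-1}{\pi_D},\qquad \Delta_c=\mathbb E[f\mid X_{\mathrm{fa}_D(c)}]-\mathbb E[f\mid X_{\mathrm{pa}_D(c)}].$$

*Among functions of $X$ whose two interventional means agree in every model of $\mathfrak M(\mathcal G)$, the squared error is minimized by*

$$f-\frac{\mathbb E[f\varphi]}{\mathbb E[\varphi^2]}\,\varphi-\sum_{c\in\mathcal C}\Delta_c,\qquad\text{with excess risk}\quad \frac{\mathbb E[f\varphi]^2}{\mathbb E[\varphi^2]}+\sum_{c\in\mathcal C}\mathbb E[\Delta_c^2].$$

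The first term of the excess risk is the price when $D$ is known to be the true DAG. The sum is the entire additional price of unknown orientations and hidden confounding.

### 3.4 Worst-Case Unfairness for Arbitrary Partitions

Assumption 3.2 can fail because the partition is inadmissible, or because faithfulness does not pass from variables to clusters (Wahl et al., 2024). We now drop it.

Let $I=\{A\}$, where $A$ is a single variable forming its own cluster. Let $\Gamma$ be an undirected graph over the clusters such that any two nonadjacent clusters are independent given all the others. Let $\mathfrak M(\Gamma)$ consist of all *variable-level* models that reproduce $P$ and in whose ADMG these independences are m-separations. Under variable-level faithfulness, the true model lies in this class for any partition.

Fix $B$. For each maximal clique $K\ni A$ of $\Gamma$, put

$$g_{K,a}(x_{K\setminus A})=\Pr(\hat Y\in B\mid A=a,\ X_{K\setminus A}=x_{K\setminus A}),$$

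$$H_{K,a}=\Pr(\hat Y\in B,\,A=a)+P(A\ne a)\operatorname{ess\,sup}g_{K,a}.$$

Define $L_{K,a}$ in the same way with the essential infimum.

**Theorem 3.8.** *In this setting, under Assumption 3.1 at the variable level,*

$$\sup_{\mathfrak M(\Gamma)}\ \max_{a\ne a'}\big[\Pr(\hat Y\in B\mid do(a))-\Pr(\hat Y\in B\mid do(a'))\big]\le\max_{K}\ \max_{a\ne a'}\,(H_{K,a}-L_{K,a'}).\tag{3}$$

*Equality holds if $\Gamma$ is chordal. The right side vanishes for all $B$ exactly when $\hat Y\perp\!\!\!\perp X_K$ for every maximal clique $K\ni A$.*

A chordal graph has at most $d$ maximal cliques, so in that case the worst case is a maximum over at most $d$ cliques.

## 4 Examples

**Passing every adjustment set is not enough.** Let $A$ be a fair coin, and let a binary $Z$ equal $A$ with probability $3/4$ for either value of $A$. The CPDAG is $A-Z$. Take $\hat Y=\mathbf 1\{Z=A\}$. Both groups have acceptance rate $3/4$ without adjustment and $1/2$ after adjusting for $Z$. The worst-case adjustment penalty is therefore zero. However, $H_{K,a}=7/8$ and $L_{K,a}=3/8$. A model with $A\to Z$ and $A\leftrightarrow Z$ attains a gap of $1/2$.

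**Possible descendants can be used.** Add $W=Z\oplus N$, where $N$ is an independent Bernoulli$(1/4)$ variable, and let the outcome be $Y=N$. The CPDAG is $A-Z-W$. Both $Z$ and $W$ are possible descendants of $A$, and neither has an identified interventional law. Keeping only definite non-descendants leaves a constant predictor, with error at least $1/4$. The predictor $\hat Y=Z\oplus W$ makes no errors. It is independent of $(A,Z)$, so Corollary 3.6 and Theorem 3.8 both certify it.

## 5 Related Work

**Fairness under Causal Graph Uncertainty.** The closest work is that of Chikahara (2026), H. Li et al. (2024), and Zuo et al. (2024), all under causal sufficiency. Wu et al. (2019) and Schröder et al. (2024) bound unfairness under confounding in a specified graph. Z. Li et al. (2026) obtain counterfactual fairness from a partial ancestral graph (PAG) by selecting definite non-descendants. For interventional fairness, our conditions are necessary as well as sufficient.

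**Causal Effects in Equivalence Classes.** Enumeration of parent sets goes back to Maathuis et al. (2009), with joint interventions treated by Nandy et al. (2017). Jaber et al. (2019) decide when an interventional distribution is identified from a PAG, and Bellot (2024) gives valid analytic bounds when it is not. Theorem 3.3 is limited to classes that contain a DAG. For those classes it gives the exact identified set, jointly over all intervention values.

**Ideas Used Here.** The clique bounds in (3) are a conditional form of the bounds of Manski (1990). Tracking the natural values of intervened variables follows Richardson and Robins (2013). Zhang (2008) showed that an invisible edge may be confounded, and Evans (2023) studied when hidden-variable graphs are observationally equivalent to DAGs. Our proofs also use results of Zhang and Spirtes (2005) and Chickering (1995), stated in Appendix A.

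## 6 Conclusion

When the cluster graph is Markov equivalent to a CPDAG and the density is positive, interventional fairness can be certified exactly without causal sufficiency. The certificate involves at most $r!$ DAGs, although causal sufficiency can require exponentially many adjustment sets already for $r=1$. Two problems remain open here: an exact criterion for PAGs whose class contains no DAG, and finite-sample guarantees for enforcing (2).

## A Background

A *district* is a connected component of the bidirected edges. Given a topological order of an ADMG $G$, let $T_v$ consist of $v$ and its predecessors. Let $S_v$ be the district of $v$ in the subgraph on $T_v$.

**(F1)** (Tian and Pearl, 2002.) $Q[S]$ depends only on $x_{S\cup\mathrm{pa}_G(S)}$. If $S$ and $S'$ are disjoint and no bidirected edge joins them, then $Q[S\cup S']=Q[S]Q[S']$. If $v\in S$ has no child in $S$, integrating $Q[S]$ over $x_v$ gives $Q[S\setminus v]$.

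**(F2)** (Richardson, 2003.) The set $(S_v\cup\mathrm{pa}_G(S_v))\setminus v$ m-separates $v$ from the rest of $T_v$. It consists exactly of the $w\in T_v\setminus v$ that are not m-separated from $v$ by $T_v\setminus\{v,w\}$. Two nodes are m-connected given all other nodes exactly when they are joined by a *collider path*, a path whose interior nodes are all colliders.

**(F3)** (Verma and Pearl, 1988, 1990.) Suppose that a semigraphoid, such as m-separation, separates each node of a DAG $D$ from its other predecessors in a topological order given its parents. Then it contains all d-separations of $D$. Two DAGs are Markov equivalent exactly when they have the same skeleton and v-structures.

**(F4)** Every ADMG has a Markov equivalent directed maximal ancestral graph (MAG) containing its directed edges (Richardson and Spirtes, 2002). Every directed MAG has a Markov equivalent directed MAG that contains its directed edges and whose bidirected edges occur in all equivalent MAGs (Zhang and Spirtes, 2005, Proposition 2).

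**(F5)** (Chickering, 1995.) An edge $s\to t$ is *covered* if $\mathrm{pa}(t)=\mathrm{fa}(s)$. A DAG can be turned into any equivalent DAG by a sequence of covered edge reversals that reverses each differing edge once and no other edge. All intermediate graphs are equivalent DAGs.

**(F6)** (See Lauritzen, 1996.) In a chordal graph, any ordering of a clique extends to an ordering of all nodes in which the earlier neighbors of each node form a clique. A positive density with the pairwise Markov property factorizes along the resulting DAG.

## B Proofs

Identities between densities hold almost everywhere. When a conditional density is defined as a ratio whose denominator is zero or infinite, we set it equal to the observational conditional density.

### B.1 Theorem 3.3

#### B.1.1 Lemmas

**Lemma B.1.** *Let $G$ be Markov equivalent to $\mathcal G$. Some $D\in[\mathcal G]$ shares a topological order with $G$. For this order, $S_v\cup\mathrm{pa}_G(S_v)=\mathrm{fa}_D(v)$, and the relation $u\sqsubset v\iff u\in S_v\setminus v$ is a nesting of $D$.*

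*Proof.* Apply both parts of (F4). The equivalence class contains a DAG, so no bidirected edge occurs in all of its MAGs. The resulting graph is therefore a DAG $D\in[\mathcal G]$ containing the directed edges of $G$. Any topological order of $D$ is one of $G$.

By (F2), the set $S_v\cup\mathrm{pa}_G(S_v)$ is determined by the order and the m-separations. It therefore equals the corresponding set for $D$, which is $\mathrm{fa}_D(v)$.

If $v$ precedes $v'$ and $S_v$ meets $S_{v'}$, then $S_v\subseteq S_{v'}$. Hence $\sqsubset$ is transitive, and the nodes above any given node are totally ordered. If $u\sqsubset v$, then $S_u\subseteq S_v$, so $\mathrm{fa}_D(u)\subseteq\mathrm{fa}_D(v)$. All nodes of $\mathrm{fa}_D(u)$ precede $v$, so $u\prec_Dv$. ∎

**Lemma B.2.** *Let $\sqsubset$ be a nesting of $D$. Adding $u\leftrightarrow v$ to $D$ for all $u\sqsubset v$ gives an ADMG $G$ that is Markov equivalent to $D$.*

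*Proof.* Adding edges creates no new separation. For the converse, fix a topological order of $D$. Suppose that $u\sqsubseteq v$ and that $u'\in T_v$ is comparable with $u$. If $u'\sqsubset u$, then $u'\sqsubset v$. If $u\sqsubset u'$, then $u'$ is comparable with or equal to $v$, and so $u'\sqsubseteq v$.

Thus $S_v=\{u:u\sqsubseteq v\}$, which gives $S_v\cup\mathrm{pa}_G(S_v)=\mathrm{fa}_D(v)$. By (F2) and (F3), $G$ has all the separations of $D$. ∎

#### B.1.2 Proof

*(Only if.)* Take a model in $\mathfrak M(\mathcal G)$, and choose $D$, the order, and the nesting by Lemma B.1. Define $Q^*[S](x,z_I)$ like $Q[S](x)$, but replace the first argument of $k_u$ by $z_u$ for each $u\in S\cap I$. Parents are still evaluated at $x$. Then $\sum_{z_I}Q^*[V]=Q[V\setminus I]$.

Put $q_v=Q^*[S_v]/Q^*[S_v\setminus v]$. Since $v$ has no child in $S_v$, this is a density in the first argument of $k_v$. By Lemma B.1, its other arguments are among $x_{\mathrm{pa}_D(v)}$ and $z_{I(v)}$.

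No latent variable is attached to both $S_v$ and $T_v\setminus S_v$. Hence

$$Q^*[T_v]=Q^*[S_v]\,Q^*[T_v\setminus S_v],\qquad Q^*[T_v\setminus v]=Q^*[S_v\setminus v]\,Q^*[T_v\setminus S_v].$$

So $Q^*[T_v]=q_vQ^*[T_v\setminus v]$. Multiplying along the order gives $Q^*[V]=\prod_vq_v$, and summing over $z_I$ gives (1).

The same calculation applies to $Q$, and $Q[T_v]$ is the positive marginal density of $X_{T_v}$. Therefore

$$Q[S_v]/Q[S_v\setminus v]=p(x_v\mid x_{T_v\setminus v})=p^D_v.\tag{4}$$

When $z_{I(v)}=x_{I(v)}$, the kernel $q_v$ is this ratio. After a change on a null set, the $q_v$ are thus deviation kernels.

*(If.)* Use the graph of Lemma B.2. For each $u\in I$, attach an independent uniform variable $\omega_u$ to all $v\sqsupseteq u$. These nodes form a chain, so they are pairwise joined by bidirected edges.

In topological order, use $\omega_u$ to draw $Z_u$ from $q_u(\cdot\mid x_{\mathrm{pa}_D(u)},Z_{I(u)})$ by the quantile transform. Since parent sets grow along $\sqsubset$, the variable $Z_u$ is a function of $x_{\mathrm{pa}_D(u)}$ and of the $\omega_{u'}$ with $u'\sqsubseteq u$. Every $v\sqsupseteq u$ can therefore compute $Z_u$ from its own parents and latent variables. Define

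$$k_u=\mathbf 1\{x_u=Z_u\}\quad(u\in I),\qquad k_v=q_v(x_v\mid x_{\mathrm{pa}_D(v)},Z_{I(v)})\quad(v\notin I).$$

This model has $Q^*[V]=\prod_vq_v$. Setting $z_I=x_I$ gives $Q[V]=\prod_vp_v^D=p$, so the model reproduces $P$. Summing over $z_I$ gives (1). ∎

### B.2 Theorem 3.5

For $w\in L^1(P)$, define

$$\Lambda_{B,i,i'}(w)=\mathbb E\big[h_B\,w\,(\mathbf 1\{X_I=i\}-\mathbf 1\{X_I=i'\})\big],\qquad i\sim i'.$$

These functionals are linear and continuous. A predictor is fair in a model exactly when they all vanish at the model's *weight* $Q[V\setminus I]/p$.

Let $\mathcal W(D)$ be the closed linear span in $L^1(P)$ of the functions $\pi_D^{-1}\prod_{c\in F}\xi_c$ from Definition 3.4. They are integrable because $\mathbb E[\pi_D^{-1}]=N_I$, the number of values of $X_I$. Passing the test of $D$ means that all the functionals $\Lambda$ vanish on $\mathcal W(D)$.

Call $R\subseteq V\setminus I$ *chained* in $D$ if $R=\bigcup_{u\in I}R_u$, where each $R_u$ is totally ordered by $\prec_D$ and lies above $u$. The sets $R_u$ may overlap or be empty. In particular, matchable sets are chained. A *chain weight on $R$* is a function

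$$w=p^{-1}\prod_{v\notin I}q_v(x_v\mid x_{\mathrm{pa}_D(v)}),$$

where $R$ is chained, the $q_v$ are conditional densities, and $q_v=p_v^D$ outside $R$.

#### B.2.1 Lemmas

**Lemma B.3.** *Every chain weight of $D$ lies in $\mathcal W(D)$. Moreover, $\mathcal W(D)$ is the closed span of the chain weights on matchable sets.*

*Proof.* Write $w=\pi_D^{-1}\prod_{v\in R}\rho_v$ with $\rho_v=q_v/p_v^D$. First suppose that the $\rho_v$ are bounded. Then $\xi_v=\rho_v-1$ is a residual, and

$$w=\sum_{R'\subseteq R}\pi_D^{-1}\prod_{v\in R'}\xi_v.$$

Fix $R'$, and let $F$ consist of the largest elements of the nonempty sets $R'\cap R_u$. Each $u$ contributes at most one element, so $F$ is matchable. Every $v\in R'\setminus F$ satisfies $v\prec_Dc$ for some $c\in F$. Then $\xi_v$ is a function of $x_{\mathrm{pa}_D(c)}$, so $\xi_v\xi_c$ is again a residual at $c$. After absorbing all such factors, the term indexed by $R'$ is a generator of $\mathcal W(D)$.

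In general, put

$$\rho_v^{(n)}=\min(\rho_v,n)+1-\mathbb E[\min(\rho_v,n)\mid X_{\mathrm{pa}_D(v)}].$$

These functions are bounded and nonnegative, have conditional mean one, and converge to $\rho_v$ almost everywhere. The corresponding weights and $w$ all have expectation $N_I$. Scheffé's lemma gives convergence in $L^1(P)$, so $w\in\mathcal W(D)$.

For the second claim, scale the residuals so that $|\xi_c|\le1$. Then

$$\prod_{c\in F}\xi_c=\sum_{F'\subseteq F}(-1)^{|F\setminus F'|}\prod_{c\in F'}(1+\xi_c).$$

Each product on the right, divided by $\pi_D$, is a chain weight on the matchable set $F'$. ∎

**Lemma B.4.** *If $D,D'\in[\mathcal G]$ and $\mathrm{pa}_{D'}(u)\subseteq\mathrm{pa}_D(u)$ for all $u\in I$, then $\mathcal W(D)\subseteq\mathcal W(D')$.*

*Proof.* If $s\to t$ is in $D$ and $t\to s$ is in $D'$, the hypothesis forces $s\notin I$. By (F5), it suffices to treat the reversal of one covered edge $s\to t$ with $s\notin I$. Put $S=\mathrm{pa}_D(s)$. After the reversal, $\mathrm{pa}_{D'}(t)=S$ and $\mathrm{pa}_{D'}(s)=S\cup\{t\}$. No other parent set changes.

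Let $w=p^{-1}\prod_{v\notin I}q_v$ be a chain weight of $D$ on a set $F$ with matching $m$. By Lemma B.3, it is enough to show that $w$ is a chain weight of $D'$. Matched pairs that involve neither $s$ nor $t$ remain ordered in $D'$.

*Case 1: $t\notin I$ and $s,t\notin F$.* Here $p^D_sp^D_t=p^{D'}_tp^{D'}_s$, so $w$ is a chain weight of $D'$ on $F$.

*Case 2: $t\notin I$, and $s$ or $t$ is matched to some $u\in I$.* Then $\mathrm{fa}_D(u)\subseteq S\cup\{s\}$. Since $u\ne s$, the node $u$ is a parent of $s$, and acyclicity gives $\mathrm{fa}_D(u)\subseteq S$. Thus $u\prec_{D'}t\prec_{D'}s$. By the chain rule,

$$q_s(x_s\mid x_S)\,q_t(x_t\mid x_s,x_S)=q'_t(x_t\mid x_S)\,q'_s(x_s\mid x_t,x_S)$$

for some conditional densities $q'_t,q'_s$. So $w$ is a chain weight of $D'$ on $F\cup\{s,t\}$, with $R_u=\{t,s\}$.

*Case 3: $t\in I$.* The product has no factor for $t$. Its factor $q_s(x_s\mid x_S)$ is also a conditional density given $\mathrm{pa}_{D'}(s)$. It remains to check that $F\cup\{s\}$ is chained in $D'$.

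We have $t\prec_{D'}s$. If $t$ is unmatched, take $R_t=\{s\}$. If $t=m(c)$, then $c\ne s$ and

$$\mathrm{fa}_{D'}(s)=\mathrm{fa}_D(t)\subseteq\mathrm{pa}_D(c)=\mathrm{pa}_{D'}(c).$$

So $t\prec_{D'}s\prec_{D'}c$, and we take $R_t=\{s,c\}$. ∎

**Lemma B.5.** *Every output of Algorithm 1 lies in $[\mathcal G]$. If $D\in[\mathcal G]$ has a topological order that lists $I$ as $\sigma$, then Algorithm 1 returns a DAG $D_\sigma$ with $\mathrm{pa}_{D_\sigma}(u)\subseteq\mathrm{pa}_D(u)$ for all $u\in I$.*

*Proof.* By (F3), an order orients the skeleton into a member of $[\mathcal G]$ exactly when each node is removable from the set consisting of itself and its predecessors. This proves the first claim.

A node that is removable from a set is removable from every subset containing it. Hence the last node of any nonempty set $T$, in the order of $D$, is removable from $T$. In particular, Step 3 can always be completed.

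Consider iteration $j$ of Step 2, at the moment when no node of $T\setminus I$ is removable. The last node of $T$ in the order of $D$ must then lie in $T\cap I=\{u_1,\dots,u_j\}$, so it is $u_j$. Thus $u_j$ is removable. Its parents in $D_\sigma$ are its neighbors in $T$, and all of these are its parents in $D$. ∎

#### B.2.2 Proof

*(1 ⇒ 2.)* Fix $D$, a set $F$ with matching $m$, and residuals $\xi_c$. The disjoint pairs $m(c)\sqsubset c$ form a nesting. Put $\beta_c=1-p^D_{m(c)}$, a positive function of $x_{\mathrm{pa}_D(c)}$. Then

$$\eta_c=\xi_c\,\mathbf 1\{\beta_c\ge1/n\}/\beta_c$$

is a residual. For small real numbers $t_c$, choose the deviation kernels

$$q_c=p^D_c\,\big(1+t_c\,\eta_c\,\mathbf 1\{z_{m(c)}\ne x_{m(c)}\}\big),\qquad c\in F,$$

and leave all other kernels observational. The sum in (1) factorizes over $I$. By Theorem 3.3, some model in $\mathfrak M(\mathcal G)$ has weight

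$$\pi_D^{-1}\prod_{c\in F}\big(1+t_c\,\xi_c\,\mathbf 1\{\beta_c\ge1/n\}\big).$$

The value of $\Lambda_{B,i,i'}$ at this weight is a polynomial in the $t_c$ that vanishes near zero. Its coefficient of $\prod_ct_c$ is therefore zero. Letting $n\to\infty$ gives (2) by dominated convergence.

*(2 ⇒ 3.)* Each $D_\sigma$ lies in $[\mathcal G]$ by Lemma B.5.

*(3 ⇒ 1.)* Take a model in $\mathfrak M(\mathcal G)$, and choose $D$ and the nesting by Lemma B.1. For $v\notin I$, put

$$\tilde q_v=Q[S_v\setminus I]\,/\,Q[(S_v\setminus I)\setminus v].$$

By (F1) and Lemma B.1, this is a conditional density of $x_v$ given $x_{\mathrm{pa}_D(v)}$. Factoring out $Q[(T_v\setminus S_v)\setminus I]$ as in B.1.2 gives $Q[T_v\setminus I]=\tilde q_v\,Q[(T_v\setminus I)\setminus v]$. Hence $Q[V\setminus I]=\prod_{v\notin I}\tilde q_v$.

If $S_v\cap I=\emptyset$, then $\tilde q_v=p^D_v$ by (4). Every other $v\notin I$ lies in one of the chains $R_u=\{v\notin I:u\sqsubset v\}$. The weight of the model is thus a chain weight of $D$.

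By Lemmas B.3–B.5, this weight lies in $\mathcal W(D)\subseteq\mathcal W(D_\sigma)$ for some $\sigma$. All the functionals $\Lambda$ vanish there, so the predictor is fair in the model.

*(Optimality.)* Let all clusters be binary. Let $I$ be a clique, and for every nonempty $J\subseteq I$ add a node $c_J$ adjacent exactly to $J$. For an ordering $\tau$ of $I$, let $D^\tau$ orient $I$ by $\tau$ and make every $c_J$ a sink. These DAGs have no v-structures, so they share a CPDAG $\mathcal G$. Let $P$ be any positive distribution that is Markov to $\mathcal G$. The $X_{c_J}$ are independent given $X_I$.

For $\sigma=(u_1,\dots,u_r)$, put $F_\sigma=\{c_{\{u_1,\dots,u_j\}}:1\le j\le r\}$. In $D^\tau$, the $k$th node of $\tau$ lies below $c_J$ exactly when $J$ contains the first $k$ nodes of $\tau$. A matching of $F_\sigma$ must therefore assign to its $j$th element an index $k\le j$. Injectivity forces $k=j$. So $F_\sigma$ is matchable in $D^\tau$ exactly when $\tau=\sigma$.

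Let $A$ be a sensitive cluster and put $e_c=X_c-\mathbb E[X_c\mid X_I]$. Define a binary predictor by

$$\Pr(\hat Y=1\mid X)=\tfrac12+\tfrac12\,A\prod_{c\in F_\sigma}e_c.$$

The constant term contributes nothing to (2). For $\tau\ne\sigma$, every matchable set of $D^\tau$ has at most $r$ elements and differs from $F_\sigma$, so it omits some $c\in F_\sigma$. The factor $e_c$ then makes (2) vanish. Thus the predictor passes the test of $D^\tau$.

It fails the test of $D^\sigma$. Indeed, take $F=F_\sigma$ and $\xi_c=e_c$. The term for $i$ in (2) is positive when $A=1$ in $i$ and zero when $A=0$.

Every $D\in[\mathcal G]$ orders the clique $I$ in some way $\tau$, and Lemma B.4 gives $\mathcal W(D)\subseteq\mathcal W(D^\tau)$. A collection of fewer than $r!$ DAGs misses some ordering $\sigma$. The predictor for that $\sigma$ passes all their tests but is not certifiably fair. ∎

### B.3 Corollaries 3.6 and 3.7

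For $r=1$, Lemma B.5 shows that the output of Algorithm 1 gives $A$ only the parents common to all DAGs in $[\mathcal G]$. By Lemma B.4, all DAGs with this parent set have the same test. The matchable sets are $\emptyset$ and $\{c\}$ for $c\in\mathcal C$. The empty set gives Condition 1 of Corollary 3.6.

For $F=\{c\}$, both $A$ and $\pi_D$ are functions of $X_{\mathrm{pa}_D(c)}$. We may therefore replace $\xi_c$ in (2) by $\xi_c\,\pi_D\,\mathbf 1\{A=a\}$. Summing over $a$ gives $\mathbb E[h_B\xi_c]=0$ for every residual. The choice

$$\xi_c=\mathbb E[h_B\mid X_{\mathrm{fa}_D(c)}]-\mathbb E[h_B\mid X_{\mathrm{pa}_D(c)}]$$

shows that this difference is zero, which is Condition 2. Conversely, under Condition 2, conditioning on $X_{\mathrm{fa}_D(c)}$ and then on $X_{\mathrm{pa}_D(c)}$ gives (2).

For Corollary 3.7, rescale a real function $g$ affinely into $[0,1]$ and regard it as an acceptance probability. By Corollary 3.6, $g$ is feasible exactly when it is orthogonal in $L^2(P)$ to $\varphi$ and to all residuals at nodes of $\mathcal C$. The function $\varphi$ is itself a residual at $A$.

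Residuals at distinct nodes are orthogonal, because the later one has mean zero given all predecessors of its node. The projection of $f$ onto the residuals at $c$ is $\Delta_c$. The excess risk of $g$ is $\mathbb E[(f-g)^2]$, so orthogonal projection gives both formulas. ∎

### B.4 Theorem 3.8

*Upper bound.* Take a model in $\mathfrak M(\Gamma)$, and let $S$ be the district of $A$ in its variable-level graph. By (F1), its weight is

$$w=Q[S\setminus A]/Q[S].$$

Since $k_A\le1$, we have $w\ge1$. Also, $w$ depends only on the variables in $S\cup\mathrm{pa}(S)$.

Any two of these variables are joined by a collider path, so by (F2) they are m-connected given all other variables. If they lay in distinct clusters that are nonadjacent in $\Gamma$, weak union applied to the separation of those clusters would contradict this. Hence $w$ is a function of $x_K$ for some maximal clique $K\ni A$. It follows that

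$$\Pr(\hat Y\in B\mid do(a))=\Pr(\hat Y\in B,A=a)+\mathbb E\big[(w-1)\,\mathbf 1\{A=a\}\,g_{K,a}\big].$$

The factor $(w-1)\mathbf 1\{A=a\}$ is nonnegative and has expectation $P(A\ne a)$. The left side therefore lies in $[L_{K,a},H_{K,a}]$ for every $a$, which proves (3).

*Equality for chordal $\Gamma$.* Fix $K$ and arbitrary densities $\nu_a$ for $X_{K\setminus A}$. By (F6), order the clusters beginning with $A$ and then $K\setminus A$, so that earlier neighbors form cliques and $p$ factorizes. Order the variables inside each cluster arbitrarily. Let the parents of each variable be all earlier variables in its own cluster and in adjacent clusters.

Attach one latent variable $U$, distributed like $A$, to all variables in $K$, and let the mechanism of $A$ copy $U$. When $A$ has value $a$, draw $X_{K\setminus A}$ by the chain rule from $p(\cdot\mid A=a)$ if $U=a$, and from $\nu_a$ otherwise. Draw all remaining variables from their observational conditionals.

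This model reproduces $P$. The ends of any collider path lie in equal or adjacent clusters, so the model belongs to $\mathfrak M(\Gamma)$. It satisfies

$$\Pr(\hat Y\in B\mid do(a))=\Pr(\hat Y\in B,A=a)+P(A\ne a)\int g_{K,a}\,\nu_a.$$

The densities $\nu_a$ and $\nu_{a'}$ can be chosen separately. Concentrating them where $g_{K,a}$ is near its essential supremum and $g_{K,a'}$ is near its essential infimum approaches $H_{K,a}-L_{K,a'}$.

*Vanishing of the bound.* If the right side of (3) is zero, then for every $K$ and all $a\ne a'$,

$$L_{K,a}\le H_{K,a}\le L_{K,a'}\le H_{K,a'}\le L_{K,a}.$$

So each $g_{K,a}$ is almost everywhere constant, with the same value for all $a$. If this holds for every $B$, then $\hat Y\perp\!\!\!\perp X_K$. Conversely, that independence gives $H_{K,a}=L_{K,a}=\Pr(\hat Y\in B)$. ∎
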